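\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}^{*}}
\newcommand{\hard}{\rho_{\mathrm{hard}}}
\newcommand{\soft}{\rho_{\mathrm{soft}}}

\begin{document}

\title{The Price of Shared Depth and Task Weighting in a Gaussian Model of Long-Tailed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Shared Depth and Task Weighting}
\institute{}
\maketitle

\begin{abstract}
A multi-branch model for long-tailed data is designed by choosing how many layers the class groups share and how much each group is weighted. We determine how far this design space is from the best possible estimator. We use the Gaussian second-order model of multi-task training, with arbitrary Fisher matrices, independent task errors, and a known bound on the bias of sharing at each depth. The \emph{price} of a method is the worst-case ratio of its Kullback--Leibler risk to the minimax risk, over all problems with imbalance ratio at most $\kappa$.
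One weighted run at one shared depth has price $\Theta(\sqrt\kappa)$. Square-root class weights attain this order, and choosing depth and weights in hindsight does not improve it.
We then consider arbitrary adaptive pipelines that use the network only through $k$ training runs, which covers ensembling, distillation and retraining with a frozen encoder. Up to powers of $\log\kappa$, the optimal price is $1+\sqrt\kappa/k^2$ with hard sharing, and $\kappa^{1/(2k+1)}$ if a run may softly tie experts of several depths. The first lower bound uses three tasks and the second uses two. A polylogarithmic price therefore takes about $\kappa^{1/4}$ hard-sharing runs in the worst case, but only $O(\log\kappa)$ soft-sharing runs.
\end{abstract}

\section{Introduction}

In long-tailed recognition, tail classes must borrow from head classes, and borrowing introduces bias. Two controls regulate this exchange: the weights of the class groups in the loss, and the number of layers that the groups share. Chu, Zhang, Huang and Zheng~\cite{osdtw} put both controls into one second-order formula for the Kullback--Leibler (K-L) generalization error. Their method, OSDTW, minimizes this formula over the shared depth and the task weights, for two tasks with block-diagonal Fisher matrices.

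Such a search can only find the best member of its family. It leaves open whether that member is close to the best use of the data. If it is not, one would like to know whether the usual additions close the gap: more experts, distillation from earlier models, or retraining on top of a frozen encoder.

We answer these questions in the second-order model, for any number of tasks and any Fisher matrices. A problem is described by its Fisher matrices, its sample sizes, and its \emph{bias curve}, which bounds the K-L cost of sharing the first $C$ layers for each $C$. The benchmark is the minimax risk of that problem over all estimators. The price of a method is its worst ratio to this benchmark among problems with imbalance ratio at most $\kappa$. Both the method and the benchmark know the bias curve.

\begin{itemize}
\item \textbf{Tuning depth and weights has price $\Theta(\sqrt\kappa)$} (Theorem~\ref{thm:one}). The lower bound holds for two tasks with diagonal Fisher matrices, even when depth and weights are chosen after seeing the truth. The upper bound needs no weight search: it weights each example by the inverse square root of the frequency of its group.
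\item \textbf{With $k$ hard-sharing runs the price is $1+\sqrt\kappa/k^2$}, up to logarithms (Theorem~\ref{thm:hard}). No bounded number of runs improves the exponent of $\kappa$. The lower bound uses three tasks, and holds for every algorithm that accesses the network through such runs.
\item \textbf{With $k$ soft-sharing runs the price is $\kappa^{1/(2k+1)}$}, up to logarithms (Theorem~\ref{thm:soft}). One run already gives the exponent $1/3$. Our algorithm outputs an ordinary hard-shared network, so the gap between the two laws comes from training alone.
\end{itemize}

All constants are independent of the number of parameters, layers and tasks. The results are worst-case statements about the Gaussian model, and we make no finite-sample claim about nonlinear networks.

\section{Related Work}

\subsection{Re-weighting under imbalance}
Shimodaira~\cite{shimodaira} proposed raising importance weights to a power in order to trade bias for variance, and square-root sampling is a common heuristic for long-tailed data~\cite{mahajan,kang}. Optimal group weights have been computed in particular linear models~\cite{holstege,stromberg}. Under covariate shift, unweighted estimators can be minimax when the model is correct~\cite{ma,ge}. Under misspecification they can amplify the error by the density ratio, which Amortila et al.~\cite{amortila} avoid with a different estimator. Closest in spirit to our lower bounds, Chen and Feng~\cite{chenfeng} show that re-weighted fits can miss the minimax rate in transfer classification even with data-dependent weights. We study a different model, in which the architecture can be chosen and runs can be combined, and we find the worst-case gap as a function of the imbalance and the number of runs.

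\subsection{Sharing, experts and distillation}
Decoupled training~\cite{kang}, multi-expert models~\cite{ride} and mutually distilled experts~\cite{ncl} are standard in long-tailed recognition. Soft sharing through quadratic penalties goes back at least to~\cite{evgeniou}. For single-task ridge regression, Pareek, Du and Oh~\cite{pareek} show that repeated self-distillation can improve on one step by a factor as large as the dimension, with as many steps as the rank of the design. Our algorithm is a form of nonstationary iterated Tikhonov regularization~\cite{hanke}, and the exponent $1/(2k+1)$ is related to the saturation of that method~\cite{engl}. Its classical analysis diagonalizes a single operator, whereas our successive steps do not commute.

\subsection{Minimax estimation and oracle lower bounds}
Classes defined by distances to nested subspaces appear in optimal recovery~\cite{binev}. Without imbalance, the near-optimality of the best depth is a version of the near-optimality of truncated series estimators~\cite{dlm}. Juditsky and Nemirovski~\cite{jn} construct near-minimax linear estimators under quadratic constraints by semidefinite programming. These estimators are general matrices, and our question is how many training runs it takes to match them. Our lower bounds use the random-rotation reduction from adaptive algorithms to Krylov-type methods; see~\cite{nemirovsky,chewi} for reductions of this kind.

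\subsection{Position of this work}
We keep the two design variables and the second-order viewpoint of~\cite{osdtw}, and we drop the block-diagonal approximation. Instead of optimizing within the resulting family, we compare it and its multi-run extensions with all estimators. To our knowledge, the two trade-off laws and the resulting separation between hard and soft sharing are new.

\section{Preliminaries}

\subsection{K-L error and the Gaussian model}
In a regular model with Fisher matrix $J$, the maximum likelihood estimator from $n$ samples is approximately $\mathcal N(\theta,(nJ)^{-1})$. The K-L error of an estimate $\hat\theta$ is $\frac12(\hat\theta-\theta)^\top J(\hat\theta-\theta)$ to second order. This Gaussian experiment is the standard limit for parameters within $O(n^{-1/2})$ of a common point~\cite{vdv}, which is the local mismatch regime of~\cite{osdtw}. It is exact for a linearized network with fixed inputs and Gaussian noise. We take it as our model.

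\subsection{Weighted projections}
For $W\succ0$ write $\|u\|_W^2=u^\top Wu$. If the columns of $U$ are an orthonormal basis of a subspace $S$, put $W_S=U^\top WU$. The point of $S$ closest to $u$ in $\|\cdot\|_W$ is $UW_S^{-1}U^\top Wu$. When $u$ has covariance $N^{-1}$, the Gauss--Markov theorem says that the total variance of this point is at least $\tr N_S^{-1}$.

\subsection{Horn's inequality}
Let $s_1(A)\ge s_2(A)\ge\cdots$ denote singular values. For square matrices, the singular values of a product are weakly log-majorized by the products of the singular values~\cite[Sect.~3.3]{hj}. Consequently
\begin{equation}\label{eq:horn}
\|A_1\cdots A_l\|_F^2\le\sum_i s_i(A_1)^2\cdots s_i(A_l)^2 .
\end{equation}

\subsection{Chebyshev approximation}\label{sec:cheb}
For $Q\ge1$ and $0<\eta<1/2$ there is a polynomial $p$ of degree $O(\sqrt Q\log(1/\eta))$ with $|1-zp(z)|\le\eta$ on $[1,Q]$; see~\cite{saad}.

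\section{Problem formulation}

There are $T$ tasks, for instance classification within the head, medium and tail groups. Task $t$ has a parameter $\theta_t\in\R^p$ divided into $L$ layers, a nonzero Fisher matrix $J_t\succeq0$, a sample size $n_t>0$, and a weight $\pi_t>0$ in the test distribution. Put $\nu_t=n_t/\pi_t$. A common rescaling of the $\pi_t$ only changes the unit of loss, so we assume $\min_t\nu_t=1$. The \emph{imbalance} is $\max_t\nu_t$, and $\kappa$ always denotes an upper bound on it. For a balanced test set it is the ratio of the largest to the smallest sample size.

Let $d_t$ be the rank of $J_t$, and choose $\Phi_t\in\R^{d_t\times p}$ with $\Phi_t^\top\Phi_t=\pi_tJ_t$. The vector $f_t=\Phi_t\theta_t$ represents the predictions for task $t$, and $f=(f_1,\dots,f_T)$ lies in $H=\bigoplus_t\R^{d_t}$. Training every task separately gives
\begin{equation}\label{eq:model}
y=f+\xi,\qquad \xi\sim\mathcal N(0,N^{-1}),\qquad N=\diag(\nu_tI_{d_t}),\qquad I\preceq N\preceq\kappa I .
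\end{equation}
The risk of an estimate $\hat f$ is $\E\|\hat f-f\|^2$, which is twice its test-weighted K-L error in the second-order model.

The task errors in~\eqref{eq:model} are independent, just as the variance formula of~\cite{osdtw} has no cross-task term. The objective written in~\cite{osdtw} weights the tasks as they occur in training, which is our case $\kappa=1$. The weights $\pi_t$ allow for the balanced evaluation used in long-tailed benchmarks.

\medskip\noindent\textbf{Shared depth and the bias curve.}
For $0\le D\le C\le L$, let $V_{D,C}\subset H$ consist of the vectors $(\Phi_t\theta_t)_t$ whose parameters vanish on the first $D$ layers and agree across tasks on the first $C$ layers. Write $V_C=V_{0,C}$, so that $H=V_0\supset\dots\supset V_L\ne\{0\}$. Let $\Pi_C$ be the orthogonal projection onto $V_C$, and let $\Pi_C^\perp=I-\Pi_C$. A \emph{bias curve} is a sequence $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_L\le\infty$. It defines
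\begin{equation}
\cF=\{f:\|\Pi_C^\perp f\|^2\le\varepsilon_C\text{ for all }C\},\qquad
\Rs=\inf_{\hat f}\sup_{f\in\cF}\E\|\hat f(y)-f\|^2 .
\end{equation}
An \emph{instance} consists of the layers, the data $(J_t,n_t,\pi_t)_t$ and the bias curve. It determines each $\Phi_t$ up to an orthogonal change of coordinates in $\R^{d_t}$, and $\Rs$ does not depend on these coordinates.

\medskip\noindent\textbf{Training runs.}
A matrix $\diag(w_tI_{d_t})$ is called \emph{task-wise}. A run takes a target $u\in H$ and task-wise weights $W\succ0$. The target $u=y$ means training on the labels, and mixing $y$ with earlier outputs means distillation. The choice $W=N$ is unweighted training, and $W=I$ re-weights the tasks to their test proportions.

A \emph{hard run} also takes depths $D\le C$, and returns
\[
P^W_{D,C}\,u=\arg\min_{g\in V_{D,C}}\|g-u\|_W^2 .
\]
We write $P_C^W=P_{0,C}^W$. Retraining a model $g$ with its first $D$ layers frozen gives $g+P^W_{D,C}(u-g)$, so it costs one hard run. If the Fisher matrices are positive definite and block-diagonal across layers, the layers decouple. The three stages of OSDTW then produce exactly $P_C^Wy$, and refitting the decoders leaves this unchanged.

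A \emph{soft run} takes penalties $\mu_C\ge0$ instead of depths. It trains an unshared model $g\in H$ together with an expert $h_C\in V_C$ for each $C$ with $\mu_C>0$, and returns the joint minimizer of
\begin{equation}\label{eq:soft}
\|g-u\|_W^2+\sum_C\mu_C\|g-h_C\|^2 .
\end{equation}
Thus $g=(W+\sum_C\mu_C\Pi_C^\perp)^{-1}Wu$ and $h_C=\Pi_Cg$. For block-diagonal Fisher matrices this is ordinary soft sharing: each layer is pulled toward a common value in the Fisher norm, and earlier layers are pulled harder. A soft run with a single expert can be simulated by one hard run. Indeed, minimizing over $g$ first gives
\begin{equation}\label{eq:single}
h_C=P_C^{W'}u,\quad W'=(W^{-1}+\mu_C^{-1}I)^{-1},\quad g=(W+\mu_CI)^{-1}(Wu+\mu_Ch_C).
\end{equation}

\medskip\noindent\textbf{Pipelines and their price.}
A \emph{$k$-run pipeline} receives $y$, requests at most $k$ runs adaptively, and outputs $\hat f$. It may be randomized and may do any measurable computation between runs. It knows the whole instance, so it may use the Fisher matrices to choose hyper-parameters. It is not given the matrices $\Phi_t$; this expresses that it uses the network only by training it. Its \emph{worst-case risk} is the supremum of its risk over the choices of $\Phi_t$ and over $f\in\cF$. Define
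\[
\hard(k,\kappa)=\sup_{\text{instances of imbalance}\,\le\kappa}\ \ \inf_{k\text{-run pipelines}}\ \frac{\text{worst-case risk}}{\Rs},
\]
where only hard runs are allowed. Define $\soft(k,\kappa)$ in the same way with both kinds of run allowed. Clearly $1\le\soft\le\hard$.

\medskip\noindent\textbf{The risk budget.}
Throughout, put
\begin{equation}\label{eq:depths}
r=8\Rs,\qquad C_i=\max\{C:\varepsilon_C\le2^{-i}r\}\quad(i=0,1,\dots).
\end{equation}
Thus $C_0\ge C_1\ge\cdots$. Our upper bounds use the minimax risk only through the next lemma.

\begin{lemma}\label{lem:ball}
We have $r>0$. If $S$ is a subspace with $\{f\in S:\|f\|^2\le r\}\subset\cF$, then $\tr N_S^{-1}\le r$. This applies to $S=V_{C_0}$, and hence $\dim V_{C_0}\le\kappa r$.
\end{lemma}

\begin{proof}
Suppose that $\cF$ contains the ball of squared radius $r'>0$ in a subspace $S\neq\{0\}$. For $f\in S$, the $N$-weighted projection of $y$ onto $S$ is sufficient and has law $\mathcal N(f,N_S^{-1})$. In an eigenbasis its coordinates are independent, with variances $v_i$. Give $f$ independent uniformly signed coordinates $\pm\sqrt{\tau v_i}$, where $\tau=\min(1,r'/\sum_iv_i)$. Any estimator gets each sign wrong with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$, and then pays at least $\tau v_i$. Therefore
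\[
\Rs\ge\tfrac17\min(r',\tr N_S^{-1}).
\]
Taking $S=V_L$ shows that $r>0$, and taking $r'=r$ gives the second claim. A vector $f\in V_{C_0}$ with $\|f\|^2\le r$ lies in $V_C$ for $C\le C_0$, and satisfies $\|f\|^2<\varepsilon_C$ for $C>C_0$. So it belongs to $\cF$. Finally, $\tr N_S^{-1}\ge\dim S/\kappa$. \qed
\end{proof}

\section{Main Result}

Write $\ell=\log_2(2\kappa)$, and let $c$ denote positive universal constants.

\medskip\noindent\textbf{One weighted run.}
We begin with the family $P_C^Wy$ over which OSDTW searches. The \emph{square-root weights} $W=N^{1/2}$ give each example of task $t$ the weight $(\pi_t/n_t)^{1/2}$.

\begin{theorem}[Price of tuning depth and weights]\label{thm:one}
Let $\kappa\ge1$ and $K=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, so that $K\le\sqrt\kappa$.
\begin{enumerate}
\item[(a)] On every instance, for every depth $C$ and every $f\in H$,
\[
\E\|P_C^{N^{1/2}}y-f\|^2\le K\inf_W\E\|P_C^Wy-f\|^2 .
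\]
For $C=C_0$ and $f\in\cF$, the left side is at most $16K\Rs$.
\item[(b)] There is an instance of imbalance $\kappa$ with two tasks, two layers and positive definite diagonal Fisher matrices, and there is $f\in\cF$, such that
\[
\E\Big[\inf_{C,W}\|P_C^Wy-f\|^2\Big]\ge\frac{\sqrt\kappa}{15}\,\Rs .
\]
\item[(c)] For each $\gamma\in[0,1]$ there is a two-task instance of imbalance $\kappa$ on which the weights $N^\gamma$ have worst-case risk at least $\kappa^{\max(\gamma,1-\gamma)}\Rs/20$ at every depth.
\end{enumerate}
\end{theorem}

In particular, unweighted and fully balanced training can both lose a factor of order $\kappa$, and $1/2$ is the only optimal exponent.

\medskip\noindent\textbf{Many hard runs.}
Combining several hard-shared models reduces the price only slowly.

\begin{theorem}[Hard sharing]\label{thm:hard}
For all $k\ge1$ and $\kappa\ge1$,
\[
\frac1c\Big(1+\frac{\sqrt\kappa}{k^2}\Big)\le\hard(k,\kappa)\le c\,\ell^{11}\Big(1+\frac{\sqrt\kappa}{k^2}\Big).
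\]
The lower bound holds on instances with three tasks and two layers. Their Fisher matrices are singular, and one of them is not block-diagonal.
\end{theorem}

\medskip\noindent\textbf{Soft runs.}
Algorithm~\ref{alg} trains experts of several depths together. An expert is tied more tightly when its sharing bias is smaller. Each round also distills from the previous round, and the weight of the labels decreases geometrically.

\begin{algorithm}[t]
\caption{Soft sharing across depths with repeated distillation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Separately trained models $y$, number of runs $k$, depths $C_0,\dots,C_m$ from~\eqref{eq:depths} with $m=\lceil\log_2\kappa\rceil$
\STATE Set $\beta=\max(2,\kappa^{1/(2k+1)})$ and $g_0=y$
\FOR{$j=1,\dots,k$}
\STATE With one soft run, minimize over $g\in H$ and $h_{C_i}\in V_{C_i}$
\[
\|g-g_{j-1}\|^2+6\beta^{1-2j}\|g-y\|_N^2+6\beta\sum_{i=0}^m2^i\|g-h_{C_i}\|^2
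\]
\STATE Let $g_j$ be the minimizing $g$
\ENDFOR
\RETURN the last expert $h_{C_0}=\Pi_{C_0}g_k$, a hard-shared network of depth $C_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Soft sharing]\label{thm:soft}
For all $k\ge1$ and $\kappa\ge1$,
\[
\frac1c\,\kappa^{1/(2k+1)}\le\soft(k,\kappa)\le c\,\ell^3\kappa^{1/(2k+1)} .
\]
The lower bound holds with two tasks, one layer and diagonal Fisher matrices. The upper bound is attained by Algorithm~\ref{alg} with $\min(k,\lceil\ell\rceil)$ runs. With $k$ runs, the algorithm also has worst-case risk at most $c(k^3+kL)\kappa^{1/(2k+1)}\Rs$.
\end{theorem}

So $O(\ell)$ soft runs reach the price $O(\ell^3)$, while hard sharing needs $\Omega(\kappa^{1/4}\ell^{-3/2})$ runs to guarantee the same price.

\medskip\noindent\textbf{Design guideline.}
By Theorem~\ref{thm:one}(a), no fixed weights improve on square-root weights by more than the factor $K$, which is about $3$ at $\kappa=100$. A better worst-case exponent requires a change in training, and tying several depths within one run is enough.

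The upper bounds depend on the Fisher matrices and the bias curve only through the depths $C_i$. If these are unknown, they can be selected on held-out data, at the cost of running each candidate. Split the sample into independent $y',y''\sim\mathcal N(f,2N^{-1})$. Compute $s$ fixed linear candidates from $y'$, which at most doubles their risks, and select the one closest to $y''$. Fix a reference candidate, and let $Z$ be the largest absolute component of $y''-f$ along a unit vector from the reference to another candidate. The errors $e$ of the selection and $e_*$ of the reference satisfy $e^2\le e_*^2+2Z(e+e_*)$, so $e\le e_*+2Z$. Since $\E Z^2\le c\log(2s)$, selection costs a factor $4$ and an additive $c\log(2s)$. One can take $s=L+1$ for square-root weights and $s\le(L+1)^{m+1}$ for Algorithm~\ref{alg}.

\section{Proofs}

\subsection{One weighted run}

\noindent\textbf{Proof of Theorem~\ref{thm:one}(a).}
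Let $V=V_C$, $W=N^{1/2}$ and $P=P_C^W$. We use the Kantorovich inequality, whose proof is short. Compressing $(W-I)(\sqrt\kappa I-W)\succeq0$ to $V$ gives
\[
N_V\preceq(1+\sqrt\kappa)W_V-\sqrt\kappa I\preceq KW_V^2 ,
\]
where the second step holds because $Kz^2-(1+\sqrt\kappa)z+\sqrt\kappa$ is a perfect square. The variance of $Py$ is therefore $\tr W_V^{-2}\le K\tr N_V^{-1}$. Also $PP^\top=UW_V^{-1}N_VW_V^{-1}U^\top\preceq K\Pi_C$. Since $P\Pi_C=\Pi_C$,
\[
(P-\Pi_C)(P-\Pi_C)^\top=PP^\top-\Pi_C\preceq(K-1)\Pi_C .
\]
The bias $f-Pf=\Pi_C^\perp f-(P-\Pi_C)\Pi_C^\perp f$ is a sum of two orthogonal vectors, so its squared norm is at most $K\|\Pi_C^\perp f\|^2$. Hence the risk is at most
\[
K\big(\|\Pi_C^\perp f\|^2+\tr N_V^{-1}\big).
\]
By the Gauss--Markov theorem, the bracket is a lower bound on the risk of any weights at depth $C$. For $C=C_0$ and $f\in\cF$, Lemma~\ref{lem:ball} bounds the bracket by $2r=16\Rs$. \qed

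\medskip\noindent\textbf{Proof of Theorem~\ref{thm:one}(b).}
Take a head task $A$ and a tail task $B$ with $\nu_A=\kappa$, $\nu_B=1$, $\Phi_A=\diag(\sqrt{x_i})$ and $\Phi_B=I$. Let $a=\kappa^{-1/2}$. Layer~1 has $n$ parameters with $x_i=a$. Layer~2 has $n$ parameters with $x_i=1$ and one special parameter with $x_i=a$. Set $\varepsilon_1=0$ and $\varepsilon_2=an$.

To bound $\Rs$, keep $y$, but replace the tail coordinate of each non-special parameter by $y_{A,i}/\sqrt{x_i}$. The total variance is at most $3n/\kappa+an+2$. On $\cF$ there is no bias in layer~1, and the squared bias in layer~2 is at most $2\varepsilon_2$. Thus $\Rs\le6an+2\le7an$ for large $n$.

Let $f$ equal $\sqrt n$ in the tail coordinate of the special parameter and $0$ elsewhere. Then $f\in V_1$, and its squared distance to $V_2$ is at most $an$, so $f\in\cF$. If $C\le1$, the tail coordinates of layer~2 are estimated by $y$, and the loss is at least $n-o_P(n)$. If $C=2$, every tail coordinate with $x_i=a$ is estimated by
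\[
\lambda y_{B,i}+(1-\lambda)y_{A,i}/\sqrt a,\qquad\lambda=\frac{w_B}{w_B+aw_A}\in[0,1].
\]
By the law of large numbers, layer~1 contributes at least $n\lambda^2-o_P(n)$, uniformly in $\lambda$. The special parameter contributes $n(1-\lambda)^2-o_P(n)$, also uniformly. So the infimum of the loss is at least $n/2-o_P(n)$. Its expectation is at least $7n/15$ for large $n$, which proves the claim. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:one}(c).}
Use the same construction with $a=\kappa^{-\gamma}$, so that the weights $N^\gamma$ give $\lambda=1/2$. Keep only one of the two layers, together with its bias bound. Layer~1 alone has $\Rs\le n/\kappa+n/(\kappa a)\le2n\kappa^{\gamma-1}$. Layer~2 alone has $\Rs\le4an+2\le5n\kappa^{-\gamma}$ for large $n$. In both cases the worst-case risk is at least $n$ without sharing and at least $n/4$ with sharing. \qed

\subsection{Upper bounds for several runs}

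For an integer $m\ge0$ define
\begin{equation}\label{eq:M}
M=\sum_{i=0}^m2^i\Pi_{C_i}^\perp .
\end{equation}
Every $f\in\cF$ satisfies
\begin{equation}\label{eq:fMf}
f^\top Mf\le\sum_{i=0}^m2^i\varepsilon_{C_i}\le\min(m+1,2L)\,r .
\end{equation}
Indeed, each term is at most $r$, and the terms with the same $C_i\ge1$ form a geometric sum that is at most $2r$.

The next lemma says that few directions can be both poorly measured and weakly penalized. No commutation between $N$ and $M$ is assumed.

\begin{lemma}\label{lem:spec}
If $0<\sigma\le2^m/\kappa$, then the $i$-th smallest eigenvalue of $\sigma N+M$ is at least $\frac16\min(1,i\sigma/r)$.
\end{lemma}

\begin{proof}
Call this eigenvalue $\tau$. We may assume $\tau\le1/4$. Let $S_0$ be the span of the first $i$ eigenvectors, and let $S=\Pi_{C_m}S_0$. For a unit vector $e\in S_0$ put $e'=\Pi_{C_m}e$. Then $2^m\|e-e'\|^2\le e^\top Me\le\tau$, so $\|e'\|^2\ge3/4$ and $\dim S=i$. Since $M$ commutes with $\Pi_{C_m}$, we also have $e'^\top Me'\le\tau\le\|e'\|^2/3$.

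We check that every $g\in S$ with $\|g\|^2\le r$ belongs to $\cF$. For $C\le C_m$ we have $g\in V_C$. For $C>C_0$ we have $\|g\|^2<\varepsilon_C$. Otherwise $C_{j+1}<C\le C_j$ for some $j<m$, and
\[
\|\Pi_C^\perp g\|^2\le\|\Pi_{C_j}^\perp g\|^2\le2^{-j}g^\top Mg\le2^{-j}r/3<\varepsilon_C .
\]
So Lemma~\ref{lem:ball} gives $\tr N_S^{-1}\le r$. On the other hand,
\[
e'^\top Ne'\le2e^\top Ne+2\kappa\|e-e'\|^2\le2\tau/\sigma+2\kappa\tau2^{-m}\le4\tau/\sigma .
\]
Hence $N_S\preceq\frac{16\tau}{3\sigma}I$, so $r\ge3i\sigma/(16\tau)$ and $\tau\ge i\sigma/(6r)$. \qed
\end{proof}

\begin{lemma}\label{lem:iter}
Let $k\ge1$, $\beta\ge2$, $\beta^{2k+1}\ge\kappa$ and $\tilde M\succeq M$. Put $\sigma_0=\min(1,2^m/\kappa)$ and $\sigma_j=\sigma_0\beta^{-2j}$. Starting from $g_0=y$, define
\begin{equation}\label{eq:iter}
g_j=F_j(g_{j-1}+6\beta\sigma_jNy),\qquad F_j=\big(I+6\beta(\sigma_jN+\tilde M)\big)^{-1}.
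\end{equation}
Then every $f\in\cF$ satisfies
\[
\E\|\Pi_{C_0}g_k-f\|^2\le r+3k\beta\,f^\top\tilde Mf+12(k+1)^3\beta r/\sigma_0 .
\]
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{C_0}$ and $e_j=g_j-f$. The loss is at most $r+\|\Pi e_k\|^2$, and
\[
e_0=\xi,\qquad e_j=F_j(e_{j-1}+6\beta\sigma_jN\xi-6\beta\tilde Mf).
\]

\emph{Bias.} Let $b_j=\E e_j$, so that $b_0=0$ and $F_j^{-1}b_j=b_{j-1}-6\beta\tilde Mf$. Taking the inner product with $b_j$ gives
\[
\|b_j\|^2\le b_j^\top b_{j-1}-6\beta\big(b_j^\top\tilde Mb_j+b_j^\top\tilde Mf\big)
\le\tfrac12\|b_j\|^2+\tfrac12\|b_{j-1}\|^2+\tfrac32\beta f^\top\tilde Mf .
\]
Therefore $\|b_k\|^2\le3k\beta f^\top\tilde Mf$.

\emph{Variance.} We have $\Pi(e_k-b_k)=\sum_{j=0}^kZ_j$, where
\[
Z_0=\Pi F_k\cdots F_1\xi,\qquad Z_j=\Pi F_k\cdots F_j(6\beta\sigma_jN\xi)\quad(j\ge1).
\]
The covariance of $\xi$ is at most $I$. That of $6\beta\sigma_jN\xi$ is $36\beta^2\sigma_j^2N\preceq6\beta\sigma_jF_j^{-1}$. Hence
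\[
\E\|Z_0\|^2\le\|\Pi F_k\cdots F_1\|_F^2,\qquad
\E\|Z_j\|^2\le6\beta\sigma_j\|\Pi F_k\cdots F_{j+1}F_j^{1/2}\|_F^2 .
\]
Lemma~\ref{lem:spec} gives $s_i(F_j)\le\varphi_j(i\sigma_0/r)$ for the non-increasing function
\[
\varphi_j(z)=\big(1+\beta\min(1,z\beta^{-2j})\big)^{-1}.
\]
Apply~\eqref{eq:horn}. Since $\Pi$ has rank at most $\kappa r$, only indices with $i\sigma_0/r\le\beta^{2k+1}$ contribute. Each resulting sum is at most $r/\sigma_0$ times the corresponding integral over $[0,\beta^{2k+1}]$. We claim that
\[
I_j:=\int_0^{\beta^{2k+1}}\prod_{l=j+1}^k\varphi_l(z)^2\,dz\le(2k+1)\beta^{2j+1}\qquad(0\le j\le k).
\]
The interval $[0,\beta^{2j+1}]$ contributes at most its length. Consider $[\beta^{2l-1},\beta^{2l+1}]$ with $j<l\le k$. There $\varphi_{l'}\le1/\beta$ for $j<l'<l$, and $\varphi_l^2\le(\beta^{2l-1}/z)^2+\beta^{-2}$. So this interval contributes at most $\beta^{-2(l-1-j)}\cdot2\beta^{2l-1}=2\beta^{2j+1}$, which proves the claim.

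It follows that $\E\|Z_0\|^2\le(2k+1)\beta r/\sigma_0$. For $j\ge1$ we use $\varphi_j\le1/\beta$ on $[\beta^{2j},\infty)$ to get
\[
\E\|Z_j\|^2\le6\beta\sigma_j\frac r{\sigma_0}\Big(\beta^{2j}+\frac{I_j}\beta\Big)\le12(k+1)\beta r .
\]
Minkowski's inequality over the $k+1$ terms completes the proof. \qed
\end{proof}

\noindent\textbf{Upper bound in Theorem~\ref{thm:soft}.}
The first two terms of the objective in Algorithm~\ref{alg} equal $\|g-u\|_W^2$ plus a constant. Here $W=I+6\beta^{1-2j}N$, and $u$ is a task-wise average of $g_{j-1}$ and $y$. So each round is one soft run. The rounds perform~\eqref{eq:iter} with $\tilde M=M$ and $\sigma_0=1$. By Lemma~\ref{lem:iter} and~\eqref{eq:fMf}, the worst-case risk is at most
\[
c\big(k^3+k\min(\ell,L)\big)\kappa^{1/(2k+1)}\Rs .
\]
This gives the last claim of the theorem, and it gives the main upper bound for $k\le\lceil\ell\rceil$. For larger $k$, use only $\lceil\ell\rceil$ runs and note that $\kappa^{1/(2\lceil\ell\rceil+1)}\le2$. \qed

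\medskip\noindent\textbf{Upper bound in Theorem~\ref{thm:hard}.}
We change the penalty so that a single hard run becomes a good preconditioner. Let $Q=2^q\le\sqrt\kappa$ with $q\ge0$ an integer, and set
\[
m=\lceil\log_2(Q\sqrt\kappa)\rceil,\qquad\tilde M=M+\sqrt\kappa\,\Pi_{C_q}^\perp,\qquad\beta=2 .
\]
Then $1/\sigma_0\le\sqrt\kappa/Q$, and $f^\top\tilde Mf\le(m+1+\sqrt\kappa/Q)r$ on $\cF$. Let $Ay=\Pi_{C_0}g_{k_0}$ be the result of $k_0=\lceil\ell\rceil$ rounds of~\eqref{eq:iter}. By Lemma~\ref{lem:iter}, its risk on $\cF$ is at most $c\ell^3(\sqrt\kappa/Q)\,r$.

We now approximate $A$ with hard runs. Put
\[
B_j=I+12\big(\sigma_jN+\sqrt\kappa\,\Pi_{C_q}^\perp\big),\qquad\text{so that}\qquad F_j^{-1}=B_j+12M .
\]
By~\eqref{eq:single}, applying $B_j^{-1}$ takes one hard run. Applying $\tilde M$ or $F_j^{-1}$ takes $m+1$ hard runs with $W=I$. Splitting~\eqref{eq:M} at $i=q$ gives $M\preceq QI+4Q\sqrt\kappa\,\Pi_{C_q}^\perp$, and hence
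\[
I\preceq B_j\preceq F_j^{-1}\preceq13Q\,B_j .
\]
Take the polynomial $p$ of Sect.~\ref{sec:cheb} for the interval $[1,13Q]$, and let
\[
\tilde F_j=p(B_j^{-1}F_j^{-1})B_j^{-1}=B_j^{-1/2}\,p\big(B_j^{-1/2}F_j^{-1}B_j^{-1/2}\big)\,B_j^{-1/2}.
\]
Then $\|\tilde F_j-F_j\|\le\eta$, and applying $\tilde F_j$ takes $O(\ell\sqrt Q\log(1/\eta))$ hard runs. Write~\eqref{eq:iter} as
\[
g_j=g_{j-1}+12F_j\big(\sigma_jN(y-g_{j-1})-\tilde Mg_{j-1}\big).
\]
Replace $F_j$ by $\tilde F_j$ in this formula, and call the resulting estimator $\tilde Ay$. The exact and approximate maps $(g_{j-1},y)\mapsto(g_j,y)$ have norm at most $c\kappa$ and differ by at most $c\kappa\eta$. Thus $\|A-\tilde A\|\le(c\kappa)^{k_0}\eta$, and a choice with $\log(1/\eta)=O(\ell^2)$ gives $\|A-\tilde A\|^2\le1/(1+\kappa)$.

Both $A$ and $\tilde A$ fix $V_{C_0}$ pointwise, because $\tilde M$ vanishes there. Both take values in $V_{C_0}$, whose dimension is at most $\kappa r$. So on $\cF$,
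\[
\E\|(A-\tilde A)y\|^2\le\|A-\tilde A\|^2(r+\kappa r)\le r .
\]
We have obtained the price $c\ell^3\sqrt\kappa/Q$ with at most $c_1\ell^4\sqrt Q$ hard runs, for a universal constant $c_1$. If $k\ge c_1\ell^4$, take the largest power of two $Q\le\min(\sqrt\kappa,\,k^2/(c_1^2\ell^8))$. If $k<c_1\ell^4$, Theorem~\ref{thm:one}(a) gives the price $16\sqrt\kappa\le16c_1^2\ell^8\sqrt\kappa/k^2$. \qed

\subsection{Lower bounds for several runs}

The hard instances are direct sums of small \emph{blocks}. A block has matrices $\Phi_t(x)$ that depend on a number $x=s^2>0$. Its tasks, layers, dimensions and values $\nu_t$ do not depend on $x$. One coordinate, denoted $*$, is marked and belongs to a task with $\nu_t=1$. In a direct sum, a hard run acts on each block separately, through a matrix $P(x)$.

Let $\Lambda_k$ be the set of functions $\lambda(x)=A(x)_{**}$ that arise from recursions
\begin{equation}\label{eq:span}
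G_0=I,\qquad G_j=P_j(x)\sum_{i<j}E_{ji}G_i\quad(1\le j\le k),\qquad A=\sum_{i\le k}E_iG_i .
\end{equation}
Here the $P_j$ are hard runs, and the $E_{ji}$ and $E_i$ are real task-wise matrices independent of $x$. The value $\lambda(x)$ measures how much a tail estimate relies on its own data. The next lemma turns a limitation of these functions into a lower bound for every pipeline.

\begin{lemma}\label{lem:reduction}
Suppose that $\Gamma\ge1$ and the points $x_*,x_1,\dots,x_h$ satisfy
\begin{equation}\label{eq:extrap}
\lambda(x_*)^2\le\frac\Gamma h\sum_{i=1}^h\lambda(x_i)^2\qquad\text{for all }\lambda\in\Lambda_k .
\end{equation}
Then there is $n_0$ such that the following holds for every multiple $n\ge hn_0$ of $h$. Form the direct sum of $n_0$ copies of the block $x_*$ and $n/h$ copies of each block $x_i$. Let $f$ equal $b$ in the marked coordinates of the first $n_0$ copies and $0$ elsewhere, where $n_0b^2=n/\Gamma$. If the bias curve is such that $f\in\cF$, then every pipeline with $k$ hard runs has worst-case risk at least $n/(8\Gamma)$.
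\end{lemma}

\begin{proof}
\emph{Reduction to~\eqref{eq:span}.} Draw $y$ from~\eqref{eq:model}. Independently, draw $O=\bigoplus_tO_t$ with independent Haar orthogonal matrices $O_t$. Run the pipeline with the matrices $O_t\Phi_t$, the truth $Of$ and the data $Oy$. The instance is unchanged, so it suffices to bound the risk averaged over $O$. For a vector $v$ seen or produced by the pipeline, call $\bar v=O^{-1}v$ its pull-back. A run with target $u$ returns $OP\bar u$, where $P$ is the same run in the original coordinates.

Let the history consist of the random seed of the pipeline, all vectors exchanged so far, and their pull-backs. It starts with $Oy$ and $y$. We maintain the following property: given the history, the $O_t$ are independent, and each is uniform among orthogonal maps that send every recorded $\bar v_t$ to $v_t$.

A new target $u$ is determined by the history. Split $u_t$ into a combination of the recorded $v_t$ and a remainder orthogonal to them. The first part pulls back to the same combination of the $\bar v_t$. The remainder pulls back to a uniform point on a sphere in the orthogonal complement of the $\bar v_t$. On an enlarged probability space, this point is a multiple of the projection of $\zeta_t$ onto that complement, where $\zeta\sim\mathcal N(0,I)$ is independent of the history. To construct $\zeta$, draw the length of that projection and the remaining components independently. Thus $\bar u$ is a task-wise combination of $\zeta$ and earlier pull-backs.

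Now add $u$, $\bar u$ and $\zeta$ to the history, and then add $P\bar u$ and $OP\bar u$. Each of these two steps reveals the value of $O_t^{-1}$ or $O_t$ on one known vector per task, together with independent randomness. So the property is preserved. Treat the final output as one more target. Its pull-back is then
\[
Ay+\sum_{j=1}^{k+1}A_j\zeta^{(j)},
\]
where $y,\zeta^{(1)},\dots,\zeta^{(k+1)}$ are independent. The operators $A$ and $A_j$ are random and may depend on all these vectors. However, they act block by block, they act identically on all copies of a block, and $A$ has the form~\eqref{eq:span}.

\emph{Averaging over copies.} For each copy, let $z$ list the constant $1$ and that copy's coordinates of $N^{1/2}\xi$ and of all $\zeta^{(j)}$. These vectors are i.i.d.\ with $\E zz^\top=I$. Choose $n_0$ so large that, with probability at least $1/2$, the average of $zz^\top$ is at least $I/2$ in each of the $h+1$ groups of copies.

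Within the group of a block $x$, the error in the marked coordinate is $\omega^\top z$ for a common random vector $\omega$. Two entries of $\omega$ are $\lambda(x)$ and $(\lambda(x)-1)f_*$, where $f_*\in\{0,b\}$ is the marked coordinate of the truth. On the event above, the loss is therefore at least
\[
\frac12\Big[\frac n\Gamma(1-\lambda(x_*))^2+\frac nh\sum_i\lambda(x_i)^2\Big]
\ge\frac n{2\Gamma}\Big[(1-\lambda(x_*))^2+\lambda(x_*)^2\Big]\ge\frac n{4\Gamma}.
\]
Taking expectations proves the lemma. \qed
\end{proof}

Both of our blocks have the following two properties.
\begin{enumerate}
\item[(i)] Every hard run is a matrix polynomial in $s$ of degree at most $2$, divided by $1+\tau s^2$ for some $\tau\ge0$ that depends on the run.
\item[(ii)] Replacing $s$ by $-s$ conjugates every run by one fixed diagonal sign matrix.
\end{enumerate}
By (i) and induction in~\eqref{eq:span}, $G_j\prod_{i\le j}(1+\tau_is^2)$ is a matrix polynomial in $s$ of degree at most $2j$. The sign matrix commutes with task-wise matrices, so by (ii) the diagonal entries of $A$ are even in $s$. Hence every $\lambda\in\Lambda_k$ has the form
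\begin{equation}\label{eq:rational}
\lambda(x)=\frac{p(x)}{\prod_{j=1}^k(1+\tau_jx)},\qquad\deg p\le k .
\end{equation}
The two theorems differ in where the poles can be placed.

\medskip\noindent\textbf{Lower bound in Theorem~\ref{thm:soft}.}
The block has one layer with one parameter. The tail task has $\nu_B=1$ and $\Phi_B=1$, and its coordinate is marked. The head task has $\nu_A=\kappa$ and $\Phi_A=s$. With one layer, \eqref{eq:single} simulates each soft run by one hard run, so it suffices to treat hard runs. Apart from $0$ and $I$, they are
\[
P(x)=\frac1{1+\tau s^2}\begin{pmatrix}1&\tau s\\ s&\tau s^2\end{pmatrix},\qquad\tau=w_A/w_B .
\]
So (i) and (ii) hold, with the sign matrix $\diag(1,-1)$.

Put $x_*=32\kappa^{-1/(2k+1)}$. If $x_*>1$, the claim follows from $\soft\ge1$, so assume $x_*\le1$. Let $x_1,\dots,x_{k+1}$ be the points $1+i/k$ for $0\le i\le k$. Lagrange interpolation gives
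\[
|p(x_*)|\le\sum_{i=0}^k\frac{(2k)^k}{i!\,(k-i)!}\,\max_l|p(x_l)|\le(4e)^k\max_l|p(x_l)| .
\]
Moreover $(1+\tau x_l)/(1+\tau x_*)\le2/x_*$ for all $\tau\ge0$. Hence $|\lambda(x_*)|\le(8e/x_*)^k\max_l|\lambda(x_l)|$. Since $(k+1)(8e)^{2k}\le32^{2k}$, condition~\eqref{eq:extrap} holds with
\[
\Gamma=(32/x_*)^{2k}=\kappa^{2k/(2k+1)} .
\]

Build the instance of Lemma~\ref{lem:reduction} with $\varepsilon_1=x_*n/\Gamma$. The vector $(b,0)$ is within squared distance $x_*b^2$ of $(b,\sqrt{x_*}\,b)$, so $f\in\cF$. To bound $\Rs$, keep $y$, but use $y_A/\sqrt{x_i}$ for the tail coordinate in the $n$ copies of the blocks $x_i$. Its bias is a linear form in the truth that vanishes on $V_1$ and has squared norm at most $2$. For large $n$ we get
\[
\Rs\le2n_0+\frac{2n}\kappa+2\varepsilon_1\le67\,\kappa^{-1/(2k+1)}\,\frac n\Gamma .
\]
Lemma~\ref{lem:reduction} now gives $\soft(k,\kappa)\ge\kappa^{1/(2k+1)}/536$. \qed

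\medskip
For Theorem~\ref{thm:hard} we construct a block in which no choice of weights brings a pole near the origin. The next lemma, a Bernstein--Walsh type estimate, shows that $\lambda$ then cannot drop from a large value near $0$ to small values beyond the scale $k^{-2}$.

\begin{lemma}\label{lem:poles}
Let $\delta=1/(36k^2)$ and $0<x_*<\delta$. There are points $x_1,\dots,x_h\in[\delta,1]$ such that~\eqref{eq:extrap} holds with $\Gamma=8$ for all functions~\eqref{eq:rational} with $\tau_1,\dots,\tau_k\in[0,1]$.
\end{lemma}

\begin{proof}
The map $z=\sqrt{(\delta-x)/(1-x)}$ sends the complement of $[\delta,1]$ in the Riemann sphere conformally onto the half-plane $\mathrm{Re}\,z>0$. It sends $x_*$ to a point $z_*\in(0,\sqrt\delta\,]$. The function $\lambda$ has at most $k$ poles, counted with multiplicity, and they lie in $(-\infty,-1]\cup\{\infty\}$. Their images $z_j$ lie in $[1/\sqrt2,1]$.

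The product $B(z)=\prod_j(z-z_j)/(z+z_j)$ has modulus $1$ on the imaginary axis, and
\[
|B(z_*)|\ge(1-3\sqrt\delta)^k\ge1/2 .
\]
As a function of $z$, the product $\lambda B$ is rational and has no pole in the closed half-plane or at infinity. Poisson's formula for $(\lambda B)^2$ gives
\[
\lambda(x_*)^2\le4\int_\delta^1\lambda(x)^2\,d\omega(x).
\]
Here $\omega$ is the image of the Poisson measure at $z_*$. It is a probability measure without atoms, and it does not depend on $\lambda$.

By homogeneity, normalize the coefficient vector of $p$ to length one. The functions $\lambda^2$ then form a compact subset of $C[\delta,1]$, on which $\int\lambda^2d\omega$ has a positive minimum. Uniform measures on finite lists of points can approximate $\omega$ weakly, and hence uniformly on this compact set. So some list satisfies $\frac1h\sum_i\lambda(x_i)^2\ge\frac12\int\lambda^2d\omega$ for every $\lambda$. \qed
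\end{proof}

\noindent\textbf{Lower bound in Theorem~\ref{thm:hard}.}
Let $a=\kappa^{-1/2}$. The block has parameters $\phi,\chi$ in layer~1 and $\psi$ in layer~2. There is a tail task $B$ with $\nu_B=1$, and there are two head tasks with $\nu_A=\nu_{A'}=\kappa$. Put
\[
\Phi_B\theta=(\phi,\psi),\qquad\Phi_A\theta=\sqrt a\,(\phi,\psi),\qquad\Phi_{A'}\theta=(s\psi-\phi,\ \psi+\chi).
\]
Number these six coordinates in order, let $e_1,\dots,e_6$ be the standard basis, and mark the second coordinate. The good estimator below takes $\phi$ from task $A$ and then takes $\psi$ from task $A'$. A hard run cannot rely on $A$ for $\phi$ without also relying on it for $\psi$. The parameter $\chi$ prevents a way around this by freezing layer~1.

Put $v_1=e_1+\sqrt a\,e_3-e_5$ and $v_2=e_2+\sqrt a\,e_4+se_5$. Besides $V_{0,0}=\R^6$ and $V_{2,2}=\{0\}$, the subspaces are
\begin{align*}
V_{0,1}&=\{f:f_3=\sqrt a\,f_1\},& V_{0,2}&=\spn(v_1,v_2,e_6),\\
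V_{1,1}&=\spn(e_2,e_4,se_5+e_6),& V_{1,2}&=\spn(v_2+e_6).
\end{align*}
The projection onto $V_{0,1}$ does not depend on $s$. For the others, put $\alpha=w_B+aw_A$ and $\gamma=w_{A'}$. The $W$-Gram matrix of $v_1,v_2$ has determinant $\alpha(\alpha+\gamma+\gamma s^2)$ and adjugate $\alpha I+\gamma(s,1)^\top(s,1)$. With $v_3=sv_1+v_2$, we obtain
\begin{align*}
P^W_{0,2}&=e_6e_6^\top+\frac{\big(\alpha v_1v_1^\top+\alpha v_2v_2^\top+\gamma v_3v_3^\top\big)W}{\alpha(\alpha+\gamma+\gamma s^2)},\\
P^W_{1,2}&=\frac{(v_2+e_6)(v_2+e_6)^\top W}{\alpha+\gamma+\gamma s^2},\\
P^W_{1,1}&=e_2e_2^\top+e_4e_4^\top+\frac{(se_5+e_6)(se_5+e_6)^\top}{1+s^2}.
\end{align*}
Thus (i) holds with $\tau\in\{0,\gamma/(\alpha+\gamma),1\}\subset[0,1]$ for all weights. Property (ii) holds with $\diag(1,-1,1,-1,1,-1)$.

Apply Lemma~\ref{lem:poles} with $x_*=\min(a,\delta)/2$. Build the instance of Lemma~\ref{lem:reduction} with $\Gamma=8$, $\varepsilon_1=0$ and $\varepsilon_2=an/4$. In a copy of the block $x_*$, the vector $be_2$ lies in $V_{0,1}$, and $\|be_2-bv_2\|^2=(a+x_*)b^2\le2ab^2$. Since $n_0b^2=n/8$, we have $f\in\cF$. So every pipeline with $k$ hard runs has worst-case risk at least $n/64$.

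To bound $\Rs$, keep $y$, but in the $n$ copies of the blocks $x_i\in[\delta,1]$ use
\[
\hat f_1=y_3/\sqrt a,\qquad\hat f_2=(y_5+y_3/\sqrt a)/s .
\]
The variance in such a copy is at most $a+2a/\delta+4/\kappa\le7a/\delta$. For a truth $f'\in\cF$ we have $f'_3=\sqrt a\,f'_1$, so the only bias is $(f'_5+f'_1)/s-f'_2$. This linear form vanishes on $V_{0,2}$ and has squared norm at most $3/\delta$. For large $n$ we get
\[
\Rs\le6n_0+\frac{7an}\delta+\frac{3\varepsilon_2}\delta\le\frac{9an}\delta .
\]
Hence $\hard(k,\kappa)\ge\delta/(576a)=\sqrt\kappa/(20736\,k^2)$. Together with $\hard\ge1$, this proves the theorem. \qed

\section{Conclusion}
In the Gaussian model with a known bias curve, the best shared depth and task weights can miss the minimax risk by a factor of order $\sqrt\kappa$, and square-root weights at a suitable depth never miss it by more. Up to logarithms, $k$ runs reduce the worst-case price to $1+\sqrt\kappa/k^2$ with hard sharing and to $\kappa^{1/(2k+1)}$ with soft sharing. We did not optimize the constants or the logarithmic factors. The lower bounds do not apply to methods that operate directly on the network Jacobians. The exact $k$-run price of hard sharing remains open when there are only two tasks, where our bounds place it between the two laws.

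\end{document}
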